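\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb, amsfonts}

\title{Can a Transformer Learn to Filter and Control an Unknown System?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hs}{\widehat{s}}

\begin{document}

\maketitle

\begin{abstract}
A softmax self-attention block which is fed its own past outputs can approximate the Kalman Filter, provided that the system matrices and the Kalman gain are written into its weights. We show that the weights need not know the system. We construct a single softmax head, with weights depending only on dimensions, whose outputs converge in time-averaged mean square to the Kalman predictions of every stable, observable linear-Gaussian system. The same construction converges to the nonlinear Bayes filter of every observable hidden Markov model, at a polynomial rate and with no mixing or filter-stability assumption. The proof has two steps. First, Nadaraya--Watson smoothing has vanishing regret for all Lipschitz proper losses at once if its query is perturbed by noise drawn from its own kernel. Second, when the output is fed back as a key, this regret bounds the distance to the optimal filter. We then add a second head and prove that the resulting Transformer learns to act optimally from a single trajectory. It is asymptotically optimal in every observable discounted POMDP, and on stable linear systems its average cost can be brought arbitrarily close to the LQG cost.
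\end{abstract}

\section{Introduction}

Goel and Bartlett \cite{gb} proved that one softmax self-attention block can approximate the Kalman Filter and can take its place in the LQG controller. Their construction rests on two ideas: attention with a quadratic embedding is a Nadaraya--Watson smoother, and the tokens may contain the Transformer's own earlier estimates. The filtering itself is done by the value matrix, which contains $A-LC$ and the Kalman gain $L$. A new Transformer is therefore needed for each system, and the context contributes nothing, since a window of length one is already exact.

Transformers are interesting as filters and controllers largely because one set of weights appears to handle many systems. Experiments show this for linear systems \cite{du,akram} and for hidden Markov models \cite{dai}. The available constructions explain only part of it. The construction of Akram and Vikalo \cite{akram} reads the system matrices from the prompt. Constructions which learn the dynamics in context typically assume that the state is observed, both for prediction \cite{edelman,cole} and for reinforcement learning \cite{lin,xie,mo}. One can substitute a window of recent observations for the hidden state \cite{kara,akman,alsunni}, but in general this leaves an error which vanishes only as the window grows, and which is governed by how quickly the filter forgets.

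In this paper we show that the two ideas of \cite{gb} suffice to learn the filter, and not just to represent it. The main obstacle is circularity. A kernel smoother could learn the one-step update of the optimal filter if it were shown the filter's state, but the only state available is its own output, which is initially meaningless. The smoother thus generates its own covariates, and one might expect it to oscillate or to settle on a self-consistent but uninformative state. We prove that this cannot happen.

\subsection{Key contributions}

We construct a single softmax head which we call the \emph{Attention Filter}. Its key consists of one of its earlier outputs together with the $k$ observations and inputs that followed. Its value is the next block of $k$ observations. Here $k$ is a bound on the observability index; it is unrelated to the memory of the filter or to the desired accuracy. We make one change to ordinary attention, which is to add to the query a Gaussian vector whose covariance matches the attention kernel. With this change the head competes with every function of its query, for all Lipschitz proper losses simultaneously, no matter how the keys are generated (Theorem \ref{regret-thm}).

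Since the head does not depend on the loss, the analysis is free to choose a loss which depends on the unknown system. A Lyapunov function of the Kalman Filter gives convergence to the Kalman Filter (Theorem \ref{kalman-thm}). Relative entropy on the hidden states gives convergence to the Bayes filter of a hidden Markov model or a partially observed Markov decision process (POMDP), even when the hidden chain is periodic or reducible (Theorem \ref{hmm-thm}). Both results have polynomial rates and hold in closed loop under arbitrary feedback policies, provided the system is occasionally probed.

We next attach a second head, which averages bootstrapped costs over past times at which the first head produced a similar output. The resulting \emph{Attention Controller} estimates no model and solves no planning problem. Its average suboptimality nevertheless tends to zero almost surely, for both classes of systems (Theorem \ref{control-thm}). For linear systems its average cost comes within any $\varepsilon>0$ of the LQG cost (Theorem \ref{lqg-thm}). To our knowledge, these are the first proofs that a softmax Transformer of fixed size, with system-independent weights, attains optimal filtering and optimal control of unknown partially observed systems.

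The closest algorithmic precedent is the Predictive State Inference Machine of Sun et al.\ \cite{sun}, which builds on predictive state representations \cite{littman}. The idea of regressing future observations on one's own previous prediction, and of analyzing this through online learning, is theirs. For stationary filters they use many independent trajectories and bound the filtering error by a training error on self-generated data; this does not compare the learned filter with the optimal one. Our regret bound combines the be-the-leader argument \cite{kalai} with ideas from calibration, namely randomized rounding \cite{kakade} and averaging within bins \cite{foster}. The decrease of relative entropy along a Bayes filter is a standard tool \cite{evendar}. Our second head is an optimistic, online form of kernel-based reinforcement learning \cite{ormoneit}.

Our rates are nonparametric. Algorithms designed specifically for linear systems \cite{tsiamis,qian,lale} or for episodic POMDPs \cite{liu} learn much faster; our subject is what attention can do without such knowledge of the model. As in \cite{gb}, we construct the weights and do not analyze training. Unlike \cite{gb}, we require linear systems to be open-loop stable.

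\section{Preliminaries}

\subsection{Filtering and Control}

At each time $t\geq 1$ an agent chooses an input $u_t\in U$ and then receives an observation $y_t$. We treat two classes of systems.

A \emph{linear system} has the form
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
where $x_t\in\R^n$, $y_t\in\R^p$, and $U\subset\R^m$ is compact and contains $0$. The matrix $A$ is stable, meaning that its spectral radius is less than one. The disturbances are independent Gaussian white noises, and $v_t$ has nonsingular covariance. As usual, we let $x_1$ be Gaussian with the steady-state error covariance, so that the Kalman Filter is time-invariant.

\begin{fact}[see \cite{kailath}]\label{kalman-fact}
Under any causal policy, the conditional mean $\widehat{x}^\star_t$ of $x_t$ given the past satisfies
$$\widehat{x}^\star_{t+1}=A\widehat{x}^\star_t+Bu_t+Le_t,\qquad e_t=y_t-C\widehat{x}^\star_t,$$
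where $A-LC$ is stable. The innovations $e_t$ are identically distributed centered Gaussians, and $e_t$ is independent of the past and of $u_t$.
\end{fact}

A \emph{finite system} has states $x_t\in\{1,\ldots,n\}$, and its inputs and observations lie in finite sets of integers $U$ and $Y$. The pair $(y_t,x_{t+1})$ is drawn from an arbitrary kernel given $(x_t,u_t)$, and the law of $x_1$ is arbitrary. This is a POMDP, and it is a hidden Markov model when $|U|=1$. The Bayes filter computes the conditional law $\pi_t$ of $x_t$ given the past, which is a point of the probability simplex $\cP\subset\R^n$.

Fix $k\geq 1$. The \emph{patch} starting at time $t$ is
$$\omega_t=(u_t,y_t,\ldots,u_{t+k-1},y_{t+k-1}).$$
Its \emph{feature} $f_t\in\R^r$ is $(y_t,\ldots,y_{t+k-1})$ for a linear system, and is the one-hot encoding of $\omega_t$ for a finite system. A \emph{probe} is a run of $k$ inputs which are zero in the linear case, and are independent and uniform on $U$ in the finite case. We define an $r\times n$ matrix $\cO$ as follows. For a linear system its block rows are $C,CA,\ldots,CA^{k-1}$. For a finite system its column $x$ is the law of the patch produced by a probe started in state $x$.

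We assume throughout that the system is \emph{observable}, meaning that $\cO$ has rank $n$, and we write $\cO^\dagger$ for its pseudoinverse. For linear systems with $k\geq n$ this is the usual observability of $(A,C)$. For finite systems it is the multi-step weakly revealing condition of \cite{liu}. The \emph{predictive state} is
$$s_t=\cO\widehat{x}^\star_t\quad\text{(linear)},\qquad s_t=\cO\pi_t\quad\text{(finite)}.$$
It is the state of the optimal filter, written in coordinates which do not depend on how the hidden state is labelled. It is also the optimal prediction of $f_t$ under a probe.

We write $a\lesssim b$ if $a$ is at most a constant times $b$. The constant may depend on the system, $k$ and $U$, but not on time, on the policy, or on the schedules $h_t,\rho_t$ introduced next.

\subsection{Transformers and Softmax Self-Attention}

A softmax head returns a weighted average of the values of the unmasked tokens. The weight of a token is proportional to the exponential of an inner product between an embedding of the query and an embedding of the token's key. Following \cite{gb}, we allow quadratic embeddings and we form tokens by concatenating recent observations with recent outputs of the Transformer. We do not truncate the context.

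Let $h_t$ and $\rho_t$ be deterministic nonincreasing sequences in $(0,1]$. At time $t$ the agent draws $\xi_t\sim\mathcal{N}(0,I_d)$ and $b_t\sim\mathrm{Bernoulli}(\rho_t)$, independently of each other and of everything so far. If $b_t=1$, the inputs $u_t,\ldots,u_{t+k-1}$ form a probe; probes may overlap. All other inputs may be chosen by any causal policy. For a system without inputs we simply take $\rho_t=1$. The key and the query at time $t$ are
$$z_t=(\hs_{t-k},\omega_{t-k})\in\R^d,\qquad q_t=z_t+h_t\xi_t,$$
with $z_t=0$ for $t\leq k$. Let $\varphi_h$ be the density of $\mathcal{N}(0,h^2I_d)$. The Attention Filter outputs
\begin{equation}\label{head}
\hs_t=F_{t-k}(q_t),\qquad\text{where}\qquad F_t(q)=\frac{\sum_{i\leq t}\alpha_i(q)f_i}{\sum_{i\leq t}\alpha_i(q)},\qquad \alpha_i(q)=\frac{b_i}{\rho_i}\,\varphi_{h_i}(q-z_i).
\end{equation}
We set $F_t=0$ when the denominator is zero. The filter is strictly causal, because $f_i$ is known before time $t$ whenever $i\leq t-k$.

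The function $F_t$ is a recursive Nadaraya--Watson estimator \cite{devroye}, and as observed in \cite{gb}, such an estimator is a softmax head. Explicitly, we mask the tokens with $b_i=0$ and embed the query and the $i$-th key in $\R^{d+2}$ as
$$\big(1,\;q,\;\|q\|^2\big),\qquad \big(-\beta_i\|z_i\|^2-\log(\rho_ih_i^d),\;2\beta_iz_i,\;-\beta_i\big),\qquad \beta_i=\frac{1}{2h_i^2}.$$
Position enters only through the scalars $h_i$ and $\rho_i$. When they are constant there is no positional encoding.

Let $\cH_t$ be the $\sigma$-field generated by $(u_i,y_i,\xi_i,b_i)_{i<t}$. Then $z_t$, $s_t$ and the function $F_{t-k}$ are $\cH_t$-measurable, and the definition of a probe gives
\begin{equation}\label{unbiased}
\E[b_t\mid\cH_t]=\rho_t,\qquad \E[b_tf_t\mid\cH_t]=\rho_ts_t.
\end{equation}

\section{No-Regret Kernel Smoothing via Softmax Self-Attention}

We call a loss $\ell:\R^r\times\R^r\to\R$ \emph{proper} if $\ell(s,f)$ is affine in $f$ and $\ell(f,f)\leq\ell(s,f)$ for all $s,f$. We call it \emph{$\Lambda$-regular} if
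$$|\ell(s,f)-\ell(s',f)|\leq\Lambda R\,\|s-s'\|$$
whenever $R\geq1$ and $\|s\|,\|s'\|,\|f\|\leq R$. For $T\geq2$ we define
$$\mathcal{E}_T=\frac{(\log T)^{d+3}}{\rho_Th_T^d}.$$

\begin{theorem}\label{regret-thm}
Let $\ell$ be proper and $\Lambda$-regular, and let $G:\R^d\to\R^r$ be measurable with at most linear growth. For every $T\geq2$,
$$\sum_{t=1}^T\E\,\ell(\hs_t,s_t)-\sum_{t=1}^T\E\,\ell(G(q_t),s_t)\lesssim\Lambda\mathcal{E}_T,$$
with a constant which does not depend on $\ell$ or $G$.
\end{theorem}

\begin{proof}
Let $R$ be the maximum of $1$ and the norms $\|z_t\|,\|f_t\|$ for $t\leq T$. Each $\hs_t$ is zero or a convex combination of earlier features. Hence $R\lesssim1$ for a finite system. For a linear system, stability of $A$ and compactness of $U$ give $R\lesssim1+\max_{t\leq T+k}\|e_t\|$. In both cases $R$ has moments of all orders, which justifies the exchanges of integrals below, and $\E R^{d+2}\lesssim(\log T)^{d+2}$.

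Given $\cH_t$, the query $q_t$ has density $\varphi_{h_t}(\cdot-z_t)$. Since $\ell$ is affine in its second argument, (\ref{unbiased}) shows that for $H=F_{t-k}$ and for $H=G$,
$$\E\,\ell(H(q_t),s_t)=\E\int\varphi_{h_t}(q-z_t)\,\ell(H(q),s_t)\,dq=\E\int\alpha_t(q)\,\ell(H(q),f_t)\,dq.$$
The quantity to be bounded is therefore $\E\int\mathrm{Reg}(q)\,dq$, where
$$\mathrm{Reg}(q)=\sum_{t=1}^T\alpha_t(q)\big[\ell(F_{t-k}(q),f_t)-\ell(G(q),f_t)\big].$$
The weight with which time $t$ is scored at $q$ is now the same as the weight with which it enters the estimator at $q$. This is the purpose of the perturbation.

We fix $q$ and drop it from the notation. Let $W_t=\sum_{i\leq t}\alpha_i$ and $\bar\alpha=\max_{t\leq T}\alpha_t$. Since $\sum_{i\leq t}\alpha_i\ell(g,f_i)=W_t\,\ell(g,F_t)$ and $\ell$ is proper, $F_t$ minimizes this sum over $g$. By induction on $T$,
$$\sum_{t=1}^T\alpha_t\ell(F_t,f_t)\leq\sum_{t=1}^T\alpha_t\ell(F_T,f_t)\leq\sum_{t=1}^T\alpha_t\ell(G,f_t).$$
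Whenever $\alpha_t>0$ we have
$$\|F_t-F_{t-k}\|=\frac{1}{W_t}\Big\|\sum_{t-k<i\leq t}\alpha_i(f_i-F_{t-k})\Big\|\leq2R\min\{1,k\bar\alpha/W_t\}.$$
Combining the last two displays with regularity and the bound $W_T\leq T\bar\alpha$, we obtain
$$\mathrm{Reg}(q)\leq2\Lambda R^2\int_0^{T\bar\alpha}\min\{1,k\bar\alpha/w\}\,dw\leq2k\Lambda R^2(1+\log T)\,\bar\alpha(q).$$
Finally, $h_T\leq h_t\leq1$ and $\|z_t\|\leq R$ imply that $\bar\alpha(q)\leq\rho_T^{-1}h_T^{-d}\exp(-(\|q\|-R)_+^2/2)$. Thus $\int\bar\alpha(q)\,dq\lesssim\rho_T^{-1}h_T^{-d}R^d$, and taking expectations completes the proof.
\end{proof}

The proof uses nothing about the keys except their size and the fact that they are determined by the past. In that generality the perturbation cannot be removed. Let the keys alternate between the origin, with value $+1$, and a cycle through $N$ orthogonal vectors, with value $-1$. Choose their common length so that the kernel between each of them and the origin is $N^{-1/2}$ times its peak. At any of these $N$ keys, an unperturbed smoother asymptotically gives the positive values at least $\sqrt{N}/2$ times the weight of the negative ones. For large $N$ its average squared error is therefore at least $2-o(1)$, whereas the constant $0$ has error $1$. We do not know whether the perturbation is needed for the self-generated keys in (\ref{head}).

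\section{Filtering}

Our first question is:
\begin{center}
\textit{Does a head which attends to its own outputs find the optimal filter?}
\end{center}
We cannot use the optimal filter as the comparator in Theorem \ref{regret-thm}, because it is not a function of the query. We instead compare with the rule which starts from the Transformer's estimate $\hs_{t-k}$ and applies $k$ steps of the optimal filter. In a suitable loss, these steps reduce the error of the estimate. Theorem \ref{regret-thm} then says that the total error is at most the same total error, less the reductions, plus the regret. The total error cancels, and so the reductions sum to at most the regret. We carry this out first for linear systems.

\begin{theorem}\label{kalman-thm}
For every observable linear system, every causal policy and every $T\geq2$, the Attention Filter satisfies
$$\frac1T\sum_{t=1}^T\E\|\hs_t-\cO\widehat{x}^\star_t\|^2\lesssim\frac1T\Big(\sum_{t=1}^Th_t^2+\mathcal{E}_T\Big).$$
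In particular, for a system without inputs, $d=2kp$ and the choice $h_t=t^{-1/(d+2)}$ gives the rate $T^{-1/(kp+1)}(\log T)^{d+3}$.
\end{theorem}

\begin{proof}
Iterating $\widehat{x}^\star_{t+1}=(A-LC)\widehat{x}^\star_t+Bu_t+Ly_t$ shows that for $t>k$,
$$s_t=\Theta s_{t-k}+\Psi\omega_{t-k},\qquad\Theta=\cO(A-LC)^k\cO^\dagger,$$
for a fixed matrix $\Psi$. Since $\Theta^j=\cO(A-LC)^{kj}\cO^\dagger$ for $j\geq1$, the matrix $\Theta$ is stable. Hence $M=\sum_{j\geq0}(\Theta^j)^\top\Theta^j$ is well defined and satisfies $\Theta^\top M\Theta=M-I$. Write $\|v\|_M^2=v^\top Mv$. We apply Theorem \ref{regret-thm} with
$$\ell(s,f)=\|s-f\|_M^2-\|f\|_M^2,\qquad G(s,\omega)=\Theta s+\Psi\omega.$$
This loss is proper and $4\|M\|$-regular. For $t>k$ we have $G(q_t)-s_t=\Theta(\hs_{t-k}-s_{t-k})+h_tG(\xi_t)$. The last term is centered and independent of $\cH_t$, so
$$\E\|G(q_t)-s_t\|_M^2=\E\|\hs_{t-k}-s_{t-k}\|_M^2-\E\|\hs_{t-k}-s_{t-k}\|^2+O(h_t^2).$$
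The terms with $t\leq k$ contribute $O(1)$. Since $\|v\|_M^2-\|v\|^2\geq0$, we may extend the sum over $t-k$ up to $T$, and we obtain
$$\sum_{t=1}^T\E\|\hs_t-s_t\|_M^2\leq\sum_{t=1}^T\Big(\E\|\hs_t-s_t\|_M^2-\E\|\hs_t-s_t\|^2\Big)+O\Big(\sum_{t=1}^Th_t^2+\mathcal{E}_T\Big).$$
The sums of $M$-norms are finite and cancel.
\end{proof}

If there are no inputs and the inverse temperature $\beta=1/(2h^2)$ is held constant, the head has no positional encoding and its limiting mean-square error is $O(1/\beta)$. This is the dependence on $\beta$ obtained in \cite{gb}. Here the error is averaged over time, but the weights no longer depend on the system.

We turn to finite systems. Their optimal filter is nonlinear, and we make no assumption that it contracts.

\begin{theorem}\label{hmm-thm}
For every observable finite system, every causal policy and every $T\geq2$, the Attention Filter satisfies
$$\frac1T\sum_{t=1}^T\E\|\hs_t-\cO\pi_t\|^2\lesssim\frac{\eta}{\rho_T},\qquad\text{where}\qquad\eta^2=\frac1T\Big(\sum_{t=1}^Th_t+\mathcal{E}_T\Big).$$
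The constant depends only on $k$, $U$, $Y$ and $\|\cO^\dagger\|$. In particular, for a hidden Markov model the choice $h_t=t^{-1/(d+2)}$ gives the rate $T^{-1/(2d+4)}$.
\end{theorem}

\begin{proof}
The left-hand side is at most $2$, so we may assume that $\eta\leq1/2$. For $s\in\R^r$, let $\nu(s)$ be the vector obtained by clipping each coordinate of $\cO^\dagger s$ to $[\eta,1]$, and let $\bar\nu(s)=\nu(s)/\|\nu(s)\|_1$. We think of $\mu_t=\bar\nu(\hs_t)$ as the belief held by the Transformer, although it appears only in the analysis. Set
$$D_t=\E\,\KL(\pi_t\,\|\,\mu_t),\qquad I_t=\E\,\KL(\cO\pi_t\,\|\,\cO\mu_t).$$
Both lie in $[0,\log(n/\eta)]$.

\emph{Step 1: it suffices to bound $I_t$.} Let $\Pi$ be the Euclidean projection onto the convex set $\cO\cP$, and define
$$\ell_0(s,f)=-\|s-\Pi s\|^2-2\langle s-\Pi s,f-s\rangle.$$
This is the negative of the tangent plane at $s$ of the convex function $f\mapsto\|f-\Pi f\|^2$, so it is proper. It is $O(1)$-regular because $I-\Pi$ is Lipschitz. It vanishes when $s\in\cO\cP$, and it is at least $\|s-\Pi s\|^2$ when $f\in\cO\cP$. Theorem \ref{regret-thm} with a constant comparator in $\cO\cP$ therefore gives
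$$\sum_{t=1}^T\E\|\hs_t-\Pi\hs_t\|^2\lesssim\mathcal{E}_T\leq T\eta^2.$$
Write $\Pi\hs_t=\cO\pi'$ with $\pi'\in\cP$. Clipping is Lipschitz and moves each coordinate of $\pi'$ by at most $\eta$, so
$$\|\mu_t-\pi'\|_1\leq2\|\nu(\hs_t)-\pi'\|_1\lesssim\|\hs_t-\Pi\hs_t\|+\eta.$$
Thus $\|\hs_t-s_t\|\lesssim\|\hs_t-\Pi\hs_t\|+\eta+\|\cO\mu_t-\cO\pi_t\|_1$. We apply Pinsker's inequality and bound the last $k$ terms trivially, which yields
\begin{equation}\label{reduce}
\sum_{t=1}^T\E\|\hs_t-s_t\|^2\lesssim T\eta^2+\sum_{t\leq T-k}I_t.
\end{equation}

\emph{Step 2: the Bayes update reduces $D_t$ by $\rho_tI_t$.} For a patch $\omega$, let $N_\omega(x',x)$ be the probability of emitting the observations in $\omega$ and ending in $x'$, when the system starts in $x$ and receives the inputs in $\omega$. The $k$-step Bayes update is $\Phi(\mu,\omega)=N_\omega\mu/\|N_\omega\mu\|_1$, which we define to be uniform if $N_\omega\mu=0$.

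Condition on $\cH_t$ and $\xi_t$, which fixes $\pi_t$ and $\mu_t$. Run the system and the agent for $k$ steps, once with $x_t\sim\pi_t$ and once with $x_t\sim\mu_t$. Consider the two joint laws of $x_{t+k}$ and the variables seen or drawn by the agent. By data processing, their relative entropy is at most $\KL(\pi_t\|\mu_t)$. By the chain rule it is a sum of two terms. The first is the relative entropy between the laws of the agent's variables. It is at least $\rho_t\KL(\cO\pi_t\|\cO\mu_t)$, because $b_t$ has the same law in both runs, and given $b_t=1$ the patch has law $\cO\pi_t$ or $\cO\mu_t$. The second is the expected relative entropy between the posteriors of $x_{t+k}$. These posteriors are $\pi_{t+k}$ and $\Phi(\mu_t,\omega_t)$, since the agent's choices depend on the hidden states only through the observations. Hence
\begin{equation}\label{dissipate}
\E\,\KL\big(\pi_{t+k}\,\|\,\Phi(\mu_t,\omega_t)\big)\leq D_t-\rho_tI_t.
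\end{equation}

\emph{Step 3: the head does as well as the Bayes update.} Define
$$\ell_1(s,f)=\sum_{x=1}^n\Big(\nu_x(s)-(\cO^\dagger f)_x\log\nu_x(s)\Big).$$
For any real $a$, the function $v\mapsto v-a\log v$ is minimized over $[\eta,1]$ at the clipped value of $a$. Hence $\ell_1$ is proper, and it is $O(1/\eta)$-regular. Let $\mathrm{Ent}$ denote Shannon entropy. For $\pi,\mu\in\cP$ and $s\in\R^r$,
\begin{align}
\ell_1(s,\cO\pi)&\geq1+\mathrm{Ent}(\pi)+\KL(\pi\,\|\,\bar\nu(s)),\label{lower}\\
\ell_1(\cO\mu,\cO\pi)&\leq1+\mathrm{Ent}(\pi)+\KL(\pi\,\|\,\mu)+n\eta.\label{upper}
\end{align}
The first inequality uses $v-\log v\geq1$ with $v=\|\nu(s)\|_1$. The second uses $\mu_x\leq\nu_x(\cO\mu)\leq\mu_x+\eta$.

We take the comparator $G(s,\omega)=\cO\,\Phi(\bar\nu(s),[\omega])$, where $[\omega]$ is a nearest element of $(U\times Y)^k$. We claim that for $t>k$,
\begin{equation}\label{lipschitz}
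|\ell_1(G(q_t),s_t)-\ell_1(G(z_t),s_t)|\lesssim\|q_t-z_t\|/\eta.
\end{equation}
If $\|q_t-z_t\|\geq1/2$, this holds because $0\leq\ell_1(\cdot,s_t)\leq n+\log(1/\eta)$. Otherwise rounding recovers the patch $\omega_{t-k}$, and the perturbation changes each coordinate of $\log\nu(\hs_{t-k})$ by at most some $\theta\lesssim\|q_t-z_t\|/\eta$. The map $\Phi$ applies a nonnegative matrix and then normalizes, so each of its coordinates changes by a factor between $e^{-2\theta}$ and $e^{2\theta}$. This remains true after clipping. The loss therefore changes by at most $2(n+1)\theta$, which proves the claim.

We now apply Theorem \ref{regret-thm} to $\ell_1$ and $G$. We bound the loss of the head from below by (\ref{lower}), and the loss of the comparator from above by (\ref{lipschitz}), (\ref{upper}) and (\ref{dissipate}). The comparator's first $k$ terms are $O(1/\eta)$. The terms $1+\mathrm{Ent}(\pi_t)$ cancel, leaving
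$$\sum_{t\leq T}D_t\leq\sum_{t\leq T-k}(D_t-\rho_tI_t)+O\Big(T\eta+\frac1\eta\Big(\sum_{t=1}^Th_t+\mathcal{E}_T\Big)\Big).$$
By the definition of $\eta$, this gives $\rho_T\sum_{t\leq T-k}I_t\lesssim T\eta$. Substituting into (\ref{reduce}) proves the theorem.
\end{proof}

\section{Control}

Our second question is:
\begin{center}
\textit{Can a second head learn to act optimally on the output of the first?}
\end{center}
The agent now pays a cost $c_t=c(u_t,y_t)\geq0$. For a finite system $c$ is arbitrary. For a linear system $c(u,y)=y^\top S_yy+u^\top S_uu$ with $S_y\succeq0$ and $S_u\succ0$. Fix a discount factor $\gamma\in(0,1)$. Constants in this section may depend on $c$ and, unless we say otherwise, on $\gamma$.

Let $V^\star(s)$ be the least expected discounted cost that an agent who knows the system can achieve from predictive state $s$, using inputs in $U$. Let $Q^\star(s,u)$ be the same quantity when the first input is $u$. The Bellman equation \cite{bertsekas} states that $V^\star(s)=\min_uQ^\star(s,u)$ and that, under any policy,
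\begin{equation}\label{bellman}
\chi_t=c_t+\gamma V^\star(s_{t+1})-Q^\star(s_t,u_t)
\end{equation}
has mean zero given $\cH_t,\xi_t,b_t,u_t$. We also need the following continuity property.

\begin{fact}\label{lip-fact}
For all predictive states $s,s'$ and all $u,u'\in U$,
$$|Q^\star(s,u)-Q^\star(s',u')|\lesssim(1+\|s\|+\|s'\|)(\|s-s'\|+\|u-u'\|).$$
For a linear system the constant does not depend on $\gamma$.
\end{fact}

For a finite system this holds because $Q^\star(\cdot,u)$ is an infimum of linear functions of the belief with uniformly bounded coefficients, and distinct inputs are at distance at least one. For a linear system, regard the inputs after the first as functions of the innovations, and use the same functions starting from $(s,u)$ and from $(s',u')$. After $j\geq1$ steps the two Kalman estimates differ by $A^j\cO^\dagger(s-s')+A^{j-1}B(u-u')$, and their expected norms are $O(1+\|s\|+\|s'\|)$. Summing the differences of the quadratic costs gives the bound.

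We now define the Attention Controller. Let $\delta=1/(d+2)$ and
$$h_t=t^{-\delta},\qquad\rho_t=t^{-\delta/4},\qquad\lambda_t=t^{1-\delta/16},\qquad\tau_t=t^{-\delta^2/16}.$$
The first head is (\ref{head}). The second head has keys $\zeta_i=(\hs_i,u_i)$ and kernel $K_t(\zeta,\zeta')=\exp(-\|\zeta-\zeta'\|^2/\tau_t^2)$. On the query $(\hs_t,u)$ it returns
\begin{equation}\label{qhead}
\widehat{Q}_t(u)=\frac{\sum_{i\leq t-2}K_t((\hs_t,u),\zeta_i)\,\big(c_i+\gamma\widehat{V}_{i+1}\big)}{\lambda_t+\sum_{i\leq t-2}K_t((\hs_t,u),\zeta_i)},\qquad\text{and we set}\qquad\widehat{V}_t=\min_{u\in U}\widehat{Q}_t(u).
\end{equation}
Outside probes, $u_t$ is a measurably chosen minimizer of the continuous function $\widehat{Q}_t$. This greedy choice is the decoding step, and $\widehat{V}_t$ is fed back into the tokens just as $\hs_t$ is.

Formula (\ref{qhead}) is again a softmax head. A query $\zeta$ is embedded as $\tau_t^{-2}(-\|\zeta\|^2,2\zeta,-1)$ and a key as $(1,\zeta_i,\|\zeta_i\|^2)$. One further coordinate gives the score $\log\lambda_t$ to an initial token whose value is zero. This token is an attention sink in the sense of \cite{xiao}. It makes unfamiliar inputs look cheap, and so it drives exploration.

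\begin{theorem}\label{control-thm}
For every observable linear or finite system and every $\gamma\in(0,1)$, the Attention Controller satisfies
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\big(Q^\star(s_t,u_t)-V^\star(s_t)\big)=0\qquad\text{almost surely.}$$
\end{theorem}

The summands are nonnegative and have bounded second moments, so the convergence also holds in expectation. By (\ref{bellman}), the expected discounted cost from time $t$ onward exceeds $\E V^\star(s_t)$ by the expected discounted sum of these summands. Averaged over $t$, the Transformer therefore performs as well as an agent who knows the system and takes over at time $t$ with access to the entire history. This is asymptotic optimality in the time-averaged sense of \cite{lattimore}. Optimality from time $1$ is impossible, since a finite system may punish the first input forever.

\begin{proof}
We write $\tO(g_t)$ for a quantity whose absolute value is at most $Z(\log(t+2))^Zg_t$ for all $t$, where $Z$ is an almost surely finite random variable. Since $\max_{i\leq t}\|e_i\|=\tO(1)$ for a linear system, in both classes the quantities $\|s_t\|$, $\|\hs_t\|$, $c_t$ and $\max_uQ^\star(s_t,u)$ are $\tO(1)$. So is $\widehat{V}_t$, because $0\leq\widehat{V}_t\leq\max_{i\leq t}c_i/(1-\gamma)$ by induction.

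Let $\varepsilon_t=\|\hs_t-s_t\|$. Our schedules give $\mathcal{E}_T/T=T^{-7\delta/4}(\log T)^{d+3}$, so Theorems \ref{kalman-thm} and \ref{hmm-thm} both imply $\sum_{t\leq T}\E\varepsilon_t^2\lesssim T^{1-\delta/4}$. The Cauchy--Schwarz and Markov inequalities, with the Borel--Cantelli lemma along powers of two, now give
\begin{equation}\label{filter-as}
\sum_{t\leq T}\varepsilon_t=\tO(T^{1-\delta/8}).
\end{equation}
In the same way, the number of times $t\leq T$ which belong to a probe is $\tO(T^{1-\delta/4})$. Define
$$\Delta_t=\widehat{V}_t-V^\star(s_t),\qquad\Gamma_t=\big(Q^\star(s_t,u_t)-\widehat{V}_t\big)_+.$$
The $t$-th summand in the theorem is at most $(\Delta_t)_++\Gamma_t$. We will show that each of these two terms has vanishing average.

\emph{Step 1: an approximate Bellman equation.} For $1\leq i\leq t-2$, let $a_{t,i}(u)$ be the normalized weight of token $i$ in (\ref{qhead}), and let $a_{t,0}(u)$ be that of the sink. These weights sum to one, and $a_{t,i}(u)\leq1/\lambda_t$ for $i\geq1$. Sums over $i$ below run from $1$ to $t-2$. We claim that for all $u\in U$,
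\begin{equation}\label{approx}
\Big|\widehat{Q}_t(u)-Q^\star(s_t,u)-\gamma\sum_ia_{t,i}(u)\Delta_{i+1}+a_{t,0}(u)Q^\star(s_t,u)\Big|\leq\sigma_t,
\end{equation}
where $\sigma_t=Z(\log(t+2))^Z(\tau_t+\varepsilon_t)$ for some almost surely finite $Z$. By (\ref{bellman}), the expression inside the absolute value equals
$$\sum_ia_{t,i}(u)\big(Q^\star(s_i,u_i)-Q^\star(s_t,u)\big)+\sum_ia_{t,i}(u)\chi_i.$$

By Fact \ref{lip-fact}, the first sum is bounded in absolute value by
$$\tO(1)\sum_ia_{t,i}(u)\big(\varepsilon_i+\|\zeta_i-(\hs_t,u)\|+\varepsilon_t\big).$$
By (\ref{filter-as}), the terms $\varepsilon_i$ contribute $\tO(t^{1-\delta/8}/\lambda_t)=\tO(\tau_t)$. Keys at distance more than $\tau_t\log t$ from the query have weight at most $e^{-(\log t)^2}$, so the distances also contribute $\tO(\tau_t)$.

For the second sum, fix $t$ and a deterministic point $\zeta$. Then $\sum_iK_t(\zeta,\zeta_i)\chi_i$ is a sum of martingale differences, whose moments of each order are bounded uniformly in $i$, $t$ and $\zeta$. By Burkholder's inequality, its absolute value exceeds $t^{2/3}$ with probability $O(t^{-j/6})$ for every $j\geq2$. We take a union bound over a $t^{-2}$-net of the ball $\|\zeta\|\leq t$, which has size polynomial in $t$, and apply the Borel--Cantelli lemma. The kernel $K_t$ is $t$-Lipschitz and $\sum_i|\chi_i|=\tO(t)$, so the bound extends from the net to the ball:
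$$\sup_{\|\zeta\|\leq t}\Big|\sum_iK_t(\zeta,\zeta_i)\chi_i\Big|=\tO(t^{2/3}).$$
For large $t$ the ball contains every query $(\hs_t,u)$. The second sum is thus $\tO(t^{2/3}/\lambda_t)=\tO(\tau_t)$ uniformly in $u$, which proves (\ref{approx}). We note that (\ref{filter-as}) also gives $\sum_{t\leq T}\sigma_t=\tO(T\tau_T)$.

\emph{Step 2: the head does not persistently overestimate.} Let $u^\star_t$ minimize $Q^\star(s_t,\cdot)$. Since $\widehat{V}_t\leq\widehat{Q}_t(u_t^\star)$ and $Q^\star\geq0$, inequality (\ref{approx}) shows that $X_t=(\Delta_t-\sigma_t)_+$ satisfies
$$X_t\leq\gamma\sum_ia_{t,i}(u_t^\star)X_{i+1}+\sum_ia_{t,i}(u^\star_t)\sigma_{i+1}.$$
The last sum tends to zero. Indeed, the part of $\sigma_{i+1}$ involving $\varepsilon_{i+1}$ contributes $\tO(t^{1-\delta/8}/\lambda_t)$. The other part tends to zero with $i$, and the weight of any fixed finite set of tokens tends to zero with $t$. It follows that $X_t\leq\gamma\max_{i<t}X_i+o(1)$, so $X_t$ is bounded. Using again that any fixed finite set of tokens has vanishing weight, we get $\limsup X_t\leq\gamma\limsup X_t$. Hence $X_t\to0$, and $T^{-1}\sum_{t\leq T}(\Delta_t)_+\to0$.

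\emph{Step 3: the total attention received by each token is small.} From now on write $a_{t,i}=a_{t,i}(u_t)$, with $a_{t,i}=0$ for $i\geq\max\{1,t-1\}$. We claim that
\begin{equation}\label{columns}
\max_{i\geq1}\sum_{t\leq T}a_{t,i}\lesssim(\log T)^2,\qquad\sum_{t\leq T}a_{t,0}=\tO(T\tau_T).
\end{equation}
Let $W_t'$ be the denominator in (\ref{qhead}) at $u=u_t$. Consider the times $t\leq T$ in one dyadic block $[2^j,2^{j+1})$. Let $\tau=\tau_{2^j}$, so that $\tau/2\leq\tau_t\leq\tau$ on the block, and partition the key space into a grid of cubes of diameter $\tau$. Two keys in the same cube have kernel value at least $e^{-4}$. If $t$ is the $l$-th time in the block whose key lies in a given cube, then
$$W'_t\geq1+e^{-4}(l-2)_+\geq e^{-4}l.$$
The sum of $1/W'_t$ over the visits to one cube is therefore $O(\log T)$.

For a fixed token $i$, the suprema of $\exp(-\|\zeta-\zeta_i\|^2/\tau^2)$ over the cubes have sum $O(1)$. Each block thus contributes $O(\log T)$ to $\sum_ta_{t,i}$, and there are $O(\log T)$ blocks. For the sink we have $a_{t,0}\leq\lambda_T/W'_t$. The keys have dimension at most $d$ and norm $\tO(1)$, so in each block they visit $\tO(\tau_T^{-d})$ cubes. Since $\lambda_T\tau_T^{-d}=T\tau_T^2$, the second bound in (\ref{columns}) follows.

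\emph{Step 4: the head does not persistently underestimate.} We have $-\Delta_{i+1}\leq\Gamma_{i+1}$, because $V^\star\leq Q^\star$. Outside probes $\widehat{V}_t=\widehat{Q}_t(u_t)$, so (\ref{approx}) gives
$$\Gamma_t\leq\gamma\sum_ia_{t,i}\Gamma_{i+1}+g_t,\qquad g_t=\sigma_t+\big(a_{t,0}+\mathbf{1}\{t\text{ is in a probe}\}\big)Q^\star(s_t,u_t).$$
During a probe the same inequality holds because $\widehat{V}_t\geq0$. The preceding estimates give $\sum_{t\leq T}g_t=\tO(T\tau_T)$.

For $t\leq T$ these inequalities read $\Gamma\leq\gamma\mathbb{A}\Gamma+g$ coordinatewise, where $\mathbb{A}$ is a nonnegative $T\times T$ matrix. Its row sums are at most $1$. By (\ref{columns}), its column sums are at most some $\kappa$ with $1\leq\kappa\lesssim(\log T)^2$. Iterating $J$ times and averaging the coordinates, we obtain
$$\frac1T\sum_{t\leq T}\Gamma_t\leq\frac{J\kappa^J}{T}\sum_{t\leq T}g_t+\gamma^J\max_{t\leq T}\Gamma_t=J\kappa^J\,\tO(\tau_T)+\gamma^J\,\tO(1).$$
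Choose $J=\lceil\sqrt{\log T}\rceil$. Then $J\kappa^J=T^{o(1)}$, while $\gamma^J$ decays faster than every power of $\log T$. Both terms tend to zero, which completes the proof.
\end{proof}

Finally, we compare with the LQG controller. For a linear system, let $J_U$ be the optimal long-run average expected cost over causal policies with inputs in $U$. Let $J_{\mathrm{LQG}}$ be the average cost of the LQG controller, which knows the system and has unconstrained inputs.

\begin{theorem}\label{lqg-thm}
For every observable linear system, the Attention Controller almost surely satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tc_t\leq J_U+O(1-\gamma),$$
with a constant which does not depend on $\gamma$. In particular, for each $\varepsilon>0$ the left-hand side is at most $J_{\mathrm{LQG}}+\varepsilon$ if $U$ is a sufficiently large ball about the origin and $\gamma$ is then taken sufficiently close to one.
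\end{theorem}

\begin{proof}
Summing (\ref{bellman}) shows that under any policy with inputs in $U$,
$$\sum_{t\leq T}c_t=\sum_{t\leq T}\big(Q^\star(s_t,u_t)-V^\star(s_t)\big)+(1-\gamma)\sum_{t\leq T}V^\star(s_t)+\gamma\big(V^\star(s_1)-V^\star(s_{T+1})\big)+\sum_{t\leq T}\chi_t.$$
The last two terms are $o(T)$, both almost surely and in expectation. By Fact \ref{lip-fact}, $|V^\star(s)-V^\star(0)|\lesssim1+\|s\|^2$ uniformly in $\gamma$. Since $A$ is stable and $U$ is bounded, Fact \ref{kalman-fact} gives $\E\|s_t\|^2\lesssim1$, and the law of large numbers for the innovations gives $\limsup T^{-1}\sum_{t\leq T}\|s_t\|^2\lesssim1$ almost surely. These bounds are uniform over policies.

For an arbitrary policy the first sum on the right is nonnegative. Taking expectations, we conclude that $J_U\geq(1-\gamma)V^\star(0)-O(1-\gamma)$. For the Attention Controller that sum is $o(T)$ by Theorem \ref{control-thm}, so its limiting average cost is at most $(1-\gamma)V^\star(0)+O(1-\gamma)$. This proves the first claim.

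It remains to show that $J_U\to J_{\mathrm{LQG}}$ as the radius of $U$ grows. Let $u_t^\circ$ be the inputs which the LQG controller would generate from the innovations $e_1,\ldots,e_{t-1}$. They are Gaussian with bounded means and covariances, since the LQG closed loop is stable. Consider the causal policy which applies the projection $u_t$ of $u_t^\circ$ onto $U$. As the radius grows, $\sup_t\E\|u_t-u_t^\circ\|^2\to0$. Since $A$ is stable, the observations also converge in mean square, uniformly in $t$, to those of the LQG closed loop. The average cost of this policy therefore tends to $J_{\mathrm{LQG}}$.
\end{proof}

\end{document}
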